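# A Short Proof of Optimal Matrix Completion with Graph Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suh, Jeon and Suh proposed an efficient algorithm that completes a binary rating matrix with the help of a social graph, and stated that it attains the optimal sample complexity whatever the quality of the graph. Their proof combines perturbation bounds for singular subspaces with earlier analyses of k-means, graph clustering and iterative refinement. We give a short direct proof for the same algorithm. Apart from textbook facts, it uses one standard bound on the norm of a random matrix. The key observation is that when the ratings carry a positive share of the information, the first step never reads the graph, so a Chernoff bound shows that one round of refinement is exact. Otherwise the norm bound makes refinement a contraction. We also show by example that the original statement needs two side conditions. Restoring one term of the likelihood removes the second.**

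## I. Introduction

A recommender system must predict many ratings from few, and a social graph can make up for missing ones. Ahn et al. [2] measured this gain for two clusters of users by finding the sample probability needed for exact matrix completion. Their efficient algorithm starts by clustering the graph, so it needs an informative graph. Suh, Jeon and Suh [1] addressed this with a switch that clusters the ratings when they are plentiful and the graph otherwise. Their main result [1, Theorem 3] is that the resulting algorithm is optimal for every graph quality.

The proof published in [1] rests on four pieces of earlier work: singular subspace perturbation bounds [6], [7], an approximate k-means lemma [6], a graph clustering guarantee [8], and the analysis of voting and refinement in [2].

**Contributions:** We prove the theorem without any of these. One short lemma handles both sides of the switch. Refinement is handled by a Chernoff bound in one regime and a norm inequality in the other, with no union bound over partitions and no data splitting.

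The proof also covers a dependence that does not arise in [2]. There the initial clusters are independent of the ratings used for voting, whereas the switch may compute them from those same ratings.

**Related works:** Extensions of the model appear in [3]–[5]. Several of our ingredients are known, although we prove them here.

- Lemma 1 is a compact form of the usual spectral clustering argument [6].
- Lemma 2 uses the leave-one-out method [10]. Its inequality (7) is a variant of [11, Theorem 2.1], derived in the manner of Davis and Kahan [12].
- One round of refinement on fresh edges appears in [13], where the edges come from splitting the graph. Here the switch supplies them.
- Contraction through the spectral norm appears in [14]. See also [15], [16] for iterations with estimated parameters.
- Isolating the users with small margins is an idea of Mossel, Neeman and Sly [17].

**Notation:** "Whp" means with probability tending to one, and $O_P$ denotes a bound in probability. *Weak recovery* means misclassifying $o(n)$ users whp. We write $\|\cdot\|$ for the Euclidean or operator norm, $s_k$ for the $k$th singular value, and $e_i$ for a coordinate vector. Asymptotic bounds are uniform over users and items.

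## II. Problem Formulation

**Setting:** There are $m$ items and $n$ users, split into equal clusters $A$ and $B$. Put $\sigma_i=1$ on $A$ and $\sigma_i=-1$ on $B$. Row $i$ of $M\in\{\pm1\}^{n\times m}$ is $v_A$ or $v_B$ according to the cluster of $i$. These vectors differ in $\delta m$ coordinates, with $\delta\in(0,1)$ fixed.

**Problem of interest:** Each entry of $M$ is observed with probability $p$ and then flipped with a fixed probability $\theta\in[0,\frac12)$. The result is $Y$, with zeros outside the observed set $\Omega$. We also see the adjacency matrix $G$ of a graph with edge probability $\alpha$ within clusters and $\beta\le\alpha$ across them. All these choices are independent. As in the graph clustering work [8] on which [1] relies, $\alpha$ is bounded away from 1. Put
$$I_s=(\sqrt\alpha-\sqrt\beta)^2,\qquad \Delta=\alpha-\beta,\qquad \gamma=(\sqrt{1-\theta}-\sqrt\theta)^2 .$$
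Note that $I_s\asymp\Delta^2/\alpha$.

**Performance metric:** We require $\hat M=M$ whp as $n,m\to\infty$, for every sequence of matrices $M$. Equivalently, the worst-case error probability must vanish.

## III. Main Results

The optimal sample probability of [2], as written in [1], is
$$p^*=\frac1\gamma\max\left\{\frac{\log n-\frac n2I_s}{\delta m},\ \frac{2\log m}{n}\right\}.$$
Algorithm 1 below is the algorithm of [1]. Algorithm 1′ adds one term to its score.

**Theorem 1.** *Fix $\epsilon>0$ and let $p>(1+\epsilon)p^*$. Assume:*

*(C1) $(2,0,0)$ is not a limit point of $(n\alpha,n\beta,mp)/\log n$;*

*(C2) $n\Delta=O(nI_s+mp)$.*

*Then Algorithm 1 returns $M$ whp. Algorithm 1′ does so without (C2).*

*Remark 1 (Comparison with the original statement):* Neither condition is listed in [1], but Section V shows that neither can simply be deleted. Condition (C1) excludes a single point of the phase diagram, at which every estimator can fail. Condition (C2) holds whenever $\alpha=O(\log n/n)$, by (3) below. It also holds at any density if $\alpha=\beta$ or if $\beta/\alpha$ is bounded away from 1. No lower bound on $I_s$ is imposed. The assumptions $m=\omega(\log n)$ and $\log m=o(n)$ of [1] are not used.

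## IV. Proof of Theorem 1

### A. Algorithm Description

We encode partitions by vectors in $\{\pm1\}^n$.

**Step 1 (Initial clustering).** If $|\Omega|/(nm)>(\log\log n)/m$, apply k-means with two centers to the rows of the $n\times2$ matrix of leading left singular vectors of $Y$. Otherwise apply graph clustering to $G$. Call the result $x^{(0)}$.

**Step 2 (Rating vectors).** Compute $\hat v_A$ and $\hat v_B$ by a majority vote on each item within each part of $x^{(0)}$.

**Step 3 (Refinement).** Let $\hat\alpha$ and $\hat\beta$ be the edge densities within and across the parts of $x^{(0)}$. Let $\hat\theta$ be the fraction of observations that disagree with the vector estimated for their part. Put
$$\hat a=\log\frac{\hat\alpha(1-\hat\beta)}{\hat\beta(1-\hat\alpha)},\qquad \hat b=\log\frac{1-\hat\theta}{\hat\theta},\qquad R=\tfrac12Y(\hat v_A-\hat v_B)^T .$$
For $T=\lceil\log n\rceil$ rounds, set
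$$x^{(t)}=\operatorname{sign}\big(\hat aGx^{(t-1)}+\hat bR\big).$$
Output $\hat v_A$ or $\hat v_B$ in each row according to $x^{(T)}$.

The $i$th coordinate inside the sign is the *score* of user $i$, called $L_A(i)-L_B(i)$ in [1]. Algorithm 1′ replaces $\hat a(Gx)_i$ by the full log-likelihood ratio, which also counts non-edges:
$$\ell_i(x)=\sum_{k\ne i}(\hat aG_{ik}-\hat c)x_k,\qquad \hat c=\log\frac{1-\hat\beta}{1-\hat\alpha}.$$

The k-means routine may return any centers whose cost is within a constant factor of the optimum, and it assigns each row to the nearer center. Graph clustering may be any routine that reads only $G$ and achieves weak recovery when $nI_s\ge\log n$. Lemma 1 supplies one. To keep the logarithms defined, an estimate equal to zero is replaced by $n^{-2}$.

### B. Proof Outline

Our one tool beyond textbook facts is the following consequence of [9, Corollary 3.12 and Remark 3.13].

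**Norm bound.** *Let $N$ have independent centered entries bounded by 2 in absolute value, or be symmetric with such entries on and above the diagonal. Suppose the variances in each row and each column sum to at most $V$, and the sum $D$ of the dimensions tends to infinity. Then whp $\|N\|=O(\sqrt{V+\log D})$.*

We first record the information in one rating. We have $\mathbb Ee^{-bY_{ij}M_{ij}/2}=1-p\phi(b)$, where $\phi(b)=1-(1-\theta)e^{-b/2}-\theta e^{b/2}$. The supremum of $\phi$ is $\gamma$, at $b^*=\log\frac{1-\theta}\theta\in(0,\infty]$.

Put $\gamma'=\gamma/(1+\epsilon/2)$, and fix $0<b_1<b^*<b_2$ with $\phi(b_1),\phi(b_2)\ge\gamma'$. If $\theta=0$, take instead $b_1=b_2$ large enough for this inequality. Define
$$r_i=\sum_{j:\,(v_A)_j\ne(v_B)_j}Y_{ij}M_{ij},\qquad \rho_i=\min(b_1r_i,b_2r_i).$$
Then
$$\mathbb Ee^{-\rho_i/2}\le2e^{-\gamma'\delta mp}.\tag{1}$$
For any random weight $b$ tending to $b^*$ in probability, whp
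$$br_i\ge\rho_i\quad\text{for all }i.\tag{2}$$
When $\theta=0$, this uses $r_i\ge0$.

The total information about one user is measured by
$$L=\tfrac n2I_s+\gamma'\delta mp .$$
The hypothesis on $p$ gives a constant $c>0$ with
$$L\ge\log n+c\,mp,\qquad \gamma'np\ge2(1+c)\log m.\tag{3}$$
In particular, $e^{-np}\le m^{-2}$.

It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that $mp/\log\log n$, $mp/L$, $L/\log n$ and, when defined, $\beta/\alpha$ converge in $[0,\infty]$.

Since $|\Omega|/(nmp)\to1$ in probability, we need to analyze rating clustering only when $mp\to\infty$, and graph clustering only when $mp=O(\log\log n)$. In the latter case (3) gives $nI_s\ge\log n$ for large $n$. We analyze each candidate partition without conditioning on the switch.

Lemmas 1–3 handle Steps 1 and 2. Lemma 4 handles Step 3 when $mp\asymp L$, and Lemmas 5 and 6 do so when $mp=o(L)$.

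### C. Steps 1 and 2

Let $P^*$ be the orthogonal projection onto the span of $\mathbf 1$ and $\sigma$. Any two rank-two orthogonal projections satisfy
$$\|P-Q\|_F^2=4-2\operatorname{tr}(PQ)=2\|(I-P)Q\|_F^2.\tag{4}$$

**Lemma 1.** *Let $X^*$ have the same column space as $P^*$, and let $\|X-X^*\|=o(s_2(X^*))$. Let $P$ project onto the two leading left singular vectors of $X$. Then $\|P-P^*\|_F=o(1)$. Up to a global sign, k-means on these vectors correctly labels every $i$ with $\sqrt n\|(P-P^*)e_i\|\le\frac12$. In particular, it makes $o(n)$ errors.*

*Proof:* Since $\|(I-P)X\|=s_3(X)\le\|X-X^*\|$,
$$s_2(X^*)\,\|(I-P)P^*\|\le\|(I-P)X^*\|\le2\|X-X^*\|.$$
The first claim follows from (4).

The points $z_i=\sqrt nPe_i$ are a scaled isometric copy of the rows being clustered. The points $z_i^*=\sqrt nP^*e_i$ take two values at distance 2, one on each cluster, and $\sum_i\|z_i-z_i^*\|^2=o(n)$. So the optimal cost, and hence the returned cost, is $o(n)$. Each value occurs $n/2$ times, so each has a returned center within distance $o(1)$. A point within $\frac12$ of its value is assigned to that center. ∎

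For the ratings, suppose $mp\to\infty$ and put $\Lambda=(np)(mp)$. We have $\mathbb EY=(1-2\theta)pM$, and the nonzero singular values of $M$ are $\sqrt{\delta nm}$ and $\sqrt{(1-\delta)nm}$. Also $\log(n+m)=O(np)$, by (3) and $n\le m\cdot np$. The norm bound gives, whp,
$$\|Y-\mathbb EY\|^2=O(np+mp)=o(\Lambda),\qquad s_2(Y)^2-s_3(Y)^2\asymp\Lambda.\tag{5}$$
So Lemma 1 applies to $X=Y$ and $X^*=\mathbb EY$.

For the graph, suppose $nI_s\ge\log n$. Then whp
$$\|G-\mathbb EG\|=O(\sqrt{n\alpha})=o(n\Delta).\tag{6}$$
So Lemma 1 applies to $X=G$ and $X^*=\mathbb EG+\alpha I$, for which $s_2(X^*)=n\Delta/2$. This gives the promised graph routine.

From now on, align the sign of $x^{(0)}$ with $\sigma$ and let $S$ be its set of errors. Let $y_j$ be column $j$ of $Y$, and let $\Omega_j$ be the set of users who rated item $j$.

**Lemma 2.** *Whp $\max_j|S\cap\Omega_j|=o(np)$.*

*Proof:* Suppose sets $S_j$ satisfy $\max_j|S_j|\le\eta n$ whp, with $\eta\to0$, and each $S_j$ is independent of $y_j$. For fixed $\tau>0$,
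$$\mathbb P\big(|S_j|\le\eta n,\ |S_j\cap\Omega_j|\ge\tau np\big)\le(e\eta/\tau)^{\tau np}\le m^{-2}$$
for large $n$. Thus whp $\max_j|S_j\cap\Omega_j|=o(np)$. Taking $S_j=S$ settles graph clustering.

For rating clustering we leave out one column. Let $H=YY^T$ and $H_j=H-y_jy_j^T$, and let $P$ and $P_j$ project onto their two leading eigenvectors. Let $d_i$ be the number of ratings by user $i$, and put $\mu=\max_j\|Py_j\|$. Whp, for all $j$,
$$|\Omega_j|\le3np,\qquad \sum_{i\in\Omega_j}(d_i-3mp)_+\le2np.$$
The first bound is Chernoff's. For the second, the contributions of the $n$ users are independent, and each has exponential moment at most $1+pe^{1+(e-4)mp}\le1+p$. So for a given $j$ each bound fails with probability at most $e^{-np}\le m^{-2}$.

The matrix $E=(I-P_j)P$ satisfies $EH-H_jE=(I-P_j)y_jy_j^TP$. Moreover $\|EH\|_F\ge s_2(Y)^2\|E\|_F$, and $\|H_jE\|_F\le s_3(Y)^2\|E\|_F$ because $0\preceq H_j\preceq H$. By (4) and (5),
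$$\|P-P_j\|_F=O(\sqrt{np}\,\mu/\Lambda).\tag{7}$$
This is $o(1)$, since $\mu\le\sqrt{3np}$. The first paragraph therefore applies to
$$S_j=\{i:\sqrt n\|(P_j-P^*)e_i\|>\tfrac14\}.$$
It gives $|S_j\cap\Omega_j|=o(np)$, and so $\sum_{i\in S_j\cap\Omega_j}d_i\le3mp\cdot o(np)+2np=o(\Lambda)$.

We now bound $\mu$ using $\|Py_j\|\le\sum_{i\in\Omega_j}\|Pe_i\|$. For every $i$,
$$s_2(Y)^2\|Pe_i\|\le\|PHe_i\|=\Big\|\sum_lY_{il}Py_l\Big\|\le d_i\mu,$$
so the users in $S_j$ contribute $o(\mu)$. The others have $\|P_je_i\|\le2/\sqrt n$, so they contribute at most
$$6p\sqrt n+\sqrt{3np}\,\|P-P_j\|_F=6p\sqrt n+o(\mu).$$
Maximizing over $j$ gives $\mu=O(p\sqrt n)$. Now (7) becomes $n\|P-P_j\|_F^2=O(np/(mp)^2)=o(np)$.

By Lemma 1, each $i\in S\setminus S_j$ has $\sqrt n\|(P-P_j)e_i\|>\frac14$. Hence $|S\setminus S_j|=o(np)$, which proves the lemma. ∎

**Lemma 3.** *Whp $\hat v_A=v_A$ and $\hat v_B=v_B$, so that $\sigma_iR_i=r_i$. Also $\hat b\to b^*$ in probability.*

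*Proof:* For small fixed $\tau>0$, Chernoff's bound and (3) give
$$\mathbb P\Big(\sum_{i\in A}Y_{ij}M_{ij}\le\tau np\Big)\le e^{-(\gamma'-b_1\tau)np/2}=o(1/m),$$
and likewise for $B$. So all votes in the true clusters are correct with margin $\tau np$. By Lemma 2, using $x^{(0)}$ changes each tally by $o(np)$. The same lemma shows that $\hat\theta$ differs by $o(1)$ from the fraction of flipped observations, which tends to $\theta$. ∎

### D. Step 3 When $mp\asymp L$

Write
$$\kappa(u,v)=\sqrt{uv}+\sqrt{(1-u)(1-v)}\le1-\tfrac12(\sqrt u-\sqrt v)^2.$$

**Lemma 4.** *If $mp\asymp L$, then whp $x^{(t)}=\sigma$ for all $t\ge1$.*

*Proof:* Here Step 1 whp clusters the ratings, so its partition is independent of $G$. Condition on a $Y$ for which this choice, the preceding lemmas and (2) for $\hat b$ hold. Put $\eta=|S|/n=o(1)$ and $h=\sqrt{L/n}$. It suffices to show that one round sends both $x=x^{(0)}$ and $x=\sigma$ to $\sigma$.

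*The estimates.* Counting pairs shows that the conditional means $\bar\alpha,\bar\beta$ of the two edge densities satisfy $\alpha-\bar\alpha=O(\eta\Delta)$ and $\bar\beta-\beta\asymp\eta\Delta$. Thus $\eta\alpha=O(\bar\beta)$, and so $\eta\Delta=O(\sqrt{\eta I_s\bar\beta})$. Chebyshev's inequality gives $\hat\beta^{1/2}=\bar\beta^{1/2}+O_P(1/n)$. Since $\hat\beta\ge n^{-2}$, it follows that $\bar\beta=O_P(\hat\beta)$.

The same statements hold for $\bar\alpha$ and $\hat\alpha$. As $\sqrt{\eta I_s}+1/n=o(h)$, whp the pair $(u,v)=(\hat\alpha,\hat\beta)$ has entries bounded away from 1 and satisfies
$$|u-\alpha|+\eta\Delta=o(h\sqrt u),\qquad |v-\beta|+\eta\Delta=o(h\sqrt v).\tag{8}$$
Fix deterministic rates in these bounds, and call the pairs obeying them *admissible*. Such pairs have $\sqrt u-\sqrt v=\sqrt{I_s}+o(h)=O(h)$.

*A fixed pair.* Define $\ell_i$ using a fixed admissible pair in place of $(\hat\alpha,\hat\beta)$. The expectation of $e^{-\sigma_i\ell_i(x)/2}$ is a product over $k\ne i$. If $x_k=\sigma_i$ and $q=\mathbb EG_{ik}$, the factor is
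$$\kappa(u,v)+(q-u)\left(\sqrt{\frac vu}-\sqrt{\frac{1-v}{1-u}}\right).$$
The last bracket is $O(h/\sqrt u)$, and the average of $q$ over these $k$ is $\alpha+O(\eta\Delta)$. For $x_k=-\sigma_i$, exchange $u$ with $v$ and $\alpha$ with $\beta$. Bounding each factor $f$ by $e^{f-1}$ and using (8), we obtain
$$\mathbb E\big[e^{-\sigma_i\ell_i(x)/2}\mid Y\big]\le e^{-nI_s/2+o(L)}.$$

*The random pair.* For every pair, the event $\sigma_i\ell_i(x)\le s$ says that the same bounded integer $(Gx)_i$ lies in a half-line. The union of these events over all admissible pairs is therefore the union of just two of them. Estimating the pair thus costs only a factor 2 in Chernoff's bound.

By (3), $\log n\le(1-\tau)L$ for some fixed $\tau>0$. Take $s=\tau L-\rho_i$ and average over $Y$ using (1). Outside the exceptional events above, the probability that $\sigma_i\ell_i(x)+\hat br_i\le\tau L$ for some $i$ and one of the two vectors $x$ is at most
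$$8n\,e^{\tau L/2-L+o(L)}=o(1).$$
This proves the lemma for Algorithm 1′.

Algorithm 1 omits $\hat c\sum_{k\ne i}x_k$. This term has size $O_P(\Delta+1/n)\cdot o(n)$, which whp is $o(L)$ by (C2). It therefore changes no sign. ∎

### E. Step 3 When $mp=o(L)$

Now $nI_s\sim2L$. By (6), the edge count between any two sets is within $o(n^2\Delta)$ of its mean. Hence $\hat\alpha=\alpha+o(\Delta)$ and $\hat\beta=\beta+o(\Delta)$.

We rescale the score so that the graph has a deterministic weight $w$. Note that $\hat a=\int_{\hat\beta}^{\hat\alpha}\frac{dz}{z(1-z)}$.

- If $\beta\asymp\alpha$, let $w=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}$. Then $w/\hat a\to1$.
- If $\beta=o(\alpha)$, let $w$ be a large constant, chosen in Lemma 5. Then $w/\hat a\to0$.

In both cases $w\asymp\Delta/\alpha$, so
$$wn\Delta\asymp w^2n\alpha\asymp L.\tag{9}$$
Multiplying the score by $w/\hat a>0$ gives
$$F_i(x)=w\sum_{k\ne i}(G_{ik}-\nu)x_k+\frac{w\hat b}{\hat a}R_i,$$
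where $\nu=0$ for Algorithm 1 and $\nu=\hat c/\hat a\in[\hat\beta,\hat\alpha]$ for Algorithm 1′. In either case
$$\mathbb EG_{ik}-\nu=O(\Delta)\qquad(k\ne i).\tag{10}$$
For Algorithm 1, this holds because (C2) now reads $n\Delta=O(n\Delta^2/\alpha)$, that is, $\alpha=O(\Delta)$.

**Lemma 5.** *There are constants $\tau>0$ and $K\ge0$, and whp a set $W$ of users, such that:*

*(a) $\sigma_iF_i(\sigma)>K$ for all $i$, and $\sigma_iF_i(\sigma)>\tau L$ for $i\notin W$;*

*(b) changing labels in $W$ changes no $F_i$ by more than $K$.*

*Proof:* Put $g_i=\sigma_i(G\sigma)_i$. Let $Z_i=wg_i+\rho_i$ if $\beta\asymp\alpha$, and $Z_i=wg_i+\min(\rho_i,0)$ otherwise.

Whp $\sigma_iF_i(\sigma)\ge Z_i$ for all $i$. Indeed, the centering contributes $w\nu\ge0$. The rating term is covered by (2) in the first case. In the second case, either $w\hat b/\hat a\to0$, or $\theta=0$ and $r_i\ge0$.

Next,
$$\mathbb Ee^{-wg_i/2}\le(1-\alpha)^{-1}\big[(1-\alpha+\alpha e^{-w/2})(1-\beta+\beta e^{w/2})\big]^{n/2}.$$
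If $\beta\asymp\alpha$, the bracket equals $\kappa(\alpha,\beta)^2\le e^{-I_s}$, so (1) gives $\mathbb Ee^{-Z_i/2}=O(e^{-L})$. If $\beta=o(\alpha)$, then $n\alpha\sim2L$, and we get $\mathbb Ee^{-Z_i/2}\le3e^{-(1-e^{-w/2}-o(1))L}$.

Suppose $\lim L/\log n>1$. Choose $\tau$ small, and $w$ large in the second case. Markov's inequality and a union bound give $\min_iZ_i>\tau L$ whp. Take $W=\emptyset$ and $K=0$.

*The boundary case $L\sim\log n$.* Here (C1) forces $\beta\asymp\alpha$. Tilt the law of $G$ by $e^{-wg_i/2}$. The edges at $i$ remain independent, with probabilities in $[\beta,\alpha]$. So $wg_i$ has bounded summands and, by (9), variance of order $L$. By the Berry–Esseen theorem, it lies in any unit interval with tilted probability $O(L^{-1/2})$.

Undoing the tilt and summing over the unit intervals below $s$ gives $\mathbb P(wg_i\le s)=O(L^{-1/2}e^{s/2-nI_s/2})$. With (1) and (3), this yields
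$$\mathbb P(Z_i\le s)=O\big(L^{-1/2}e^{s/2}/n\big)\quad\text{for all }s.\tag{11}$$
So whp $\min_iZ_i>\frac12\log L$, and (a) holds for any constant $K$, with $W=\{i:Z_i\le0.1\log n\}$ and $\tau=0.05$.

By (11) and Markov's inequality, whp $|W|\le n^{0.1}/\sqrt L$. By (9), $w|W|=O(n^{0.1}/\sqrt{n\alpha})$. Changing labels in $W$ changes $F_i$ by at most
$$2w\sum_{k\in W}G_{ik}+2w\nu|W|.$$
The second term is $o(1)$, since $\nu=O(\alpha)$. The first is $O(1)$ if $n\alpha\ge n^{0.2}$.

If $n\alpha<n^{0.2}$, consider distinct users $i,k,l$. Deleting the three pairs among them changes $Z_k$ and $Z_l$ by $O(1)$, and makes them independent of each other and of those pairs. By (11), the expected number of paths $k,i,l$ with $k,l\in W$ is $O(n^3\alpha^2n^{-1.9})=o(1)$. So whp no user has two neighbors in $W$, and the first term is at most $2w=O(1)$. ∎

**Lemma 6.** *If $mp=o(L)$, then whp $x^{(T)}=\sigma$.*

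*Proof:* Let $x$ be any labeling with $k\le|S|$ errors outside $W$. Let $\zeta$ equal $x-\sigma$ outside $W$ and zero on $W$, so that $\|\zeta\|^2=4k$. By (10) and Lemma 5(b),
$$\sigma_iF_i(x)\ge\sigma_iF_i(\sigma)-K-O(w\Delta k)-w\big|((G-\mathbb EG)\zeta)_i\big|.$$
Here $w\Delta k=o(L)$ by (9). A user outside $W$ can thus be wrong after the next round only if the last term is at least $\tau L/2$ in absolute value. By (6) and (9), the number of such users is at most
$$\frac{4k\,w^2\|G-\mathbb EG\|^2}{(\tau L/2)^2}=O(k/L).$$
After $O(\log n/\log\log n)$ rounds, all errors therefore lie in $W$. By Lemma 5, the next round and all later rounds return $\sigma$. ∎

Lemmas 3, 4 and 6 prove Theorem 1. ∎

*Remark 2 (The boundary case):* Suppose the factor $1+\epsilon$ in the first term of $p^*$ multiplies only $\log n$, as in [3]. Then $\liminf L/\log n>1$ and (C1) is automatic. The boundary case of Lemma 5 and the set $W$ can be skipped.

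## V. Examples

Take $\theta=0.1$, $\delta=\frac12$, $m=2\lceil\log^2n\rceil$ and $p=2p^*$. Both examples meet the hypotheses printed in [1] and have $mp\to0$.

**Without (C1):** Let $\alpha=2\log n/n$ and $\beta=0$. Call a user *silent* if it has no edges and no ratings. By factorial moments, the numbers of silent users in $A$ and $B$ converge to independent Poisson variables of mean $\frac12$. When both clusters contain one, exchanging the two gives a different matrix with the same likelihood. Averaging over uniformly random partitions, every estimator has error probability at least $\frac12(1-e^{-1/2})^2-o(1)$.

**Without (C2):** Let $\beta=n^{-1/2}$ and $I_s=4\log n/n$, so that $n\Delta\asymp n^{1/4}\sqrt{\log n}$. The graph alone permits efficient exact recovery [17]. Let the graph routine recover the clusters and then move into user 1's cluster, say $A$, the first $\lceil n^{0.9}\rceil$ users of the other. This routine achieves weak recovery, which is all that [1] asks of it.

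By Bernstein's inequality, whp $(Gx^{(0)})_i\sim2n^{0.4}$ and $(G\mathbf 1)_i\sim\sqrt n$ for every $i$. The estimates above give $\hat a\asymp n^{-1/4}\sqrt{\log n}$ and $\hat bR_i=O(\log^2n)$. So Algorithm 1 sends every user to $A$ in the first round and keeps them there.

## VI. Discussion

The switch of [1] simplifies the analysis as well as extending the algorithm. When the ratings matter, it leaves the graph unused and one round of refinement suffices. When they do not, the graph is strong enough for its spectral norm to control every round.

The second example concerns graph clustering specified only by weak recovery. We have not determined whether a particular initialization lets Algorithm 1 succeed for all dense graphs. Algorithm 1′ avoids the issue at the cost of one extra sum per round.
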